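\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\dv{\mathrm{div}}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\n{\mathbf{n}}

\title[Observation at one time with rough boundary conditions]
{Observation at one time and impulse controllability for heat equations with rough dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a H\"older observation estimate at one time, from any nonempty open subset of a bounded $C^2$ domain, for parabolic equations with Lipschitz conductivity and dynamic boundary conditions. The surface diffusion need only be bounded and coercive on $H^1$ of the boundary. It may be measurable in space and time, nonsymmetric or nonlocal. An explicit nonlocal example shows that logarithmic convexity, and even backward uniqueness, fail in this class. We prove the same estimate, with no boundary condition at all, for every bulk solution that satisfies the usual energy inequality. For dynamic boundary conditions we deduce null approximate controllability by one impulse at polynomial cost, and null controllability from time sets of positive measure.
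\end{abstract}

\maketitle

\section{Introduction}
The diffusion of heat inside a body is usually much better known than the law that governs its surface. It is therefore natural to ask how much of that law is needed to estimate the whole temperature from a single local measurement.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with boundary $\Gamma$ of class $C^2$ and outer unit normal $\nu$. Let $\omega\Subset\Omega$ be open and nonempty, and let $0<\tau<T$. We study the impulse controlled system
\begin{equation}\label{ctrl}
\begin{cases}
\partial_t\psi-\dv(A\nabla\psi)+a\psi=0 &\text{in }\Omega\times((0,T)\setminus\{\tau\}),\\
\partial_t\psi_\Gamma+\mathcal B(t)\psi_\Gamma+A\nabla\psi\cdot\nu=0,\quad \psi_\Gamma=\psi_{|\Gamma} &\text{on }\Gamma\times((0,T)\setminus\{\tau\}),\\
\Psi(\tau)=\Psi(\tau^-)+(\mathbf 1_\omega v,0),\quad \Psi(0)=\Psi^0.
\end{cases}
\end{equation}
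The state $\Psi=(\psi,\psi_\Gamma)$ lies in $\mathbb L^2=L^2(\Omega)\times L^2(\Gamma)$, whose norm is written $\|\cdot\|$. We also study the solutions $U=(u,u_\Gamma)$ of the uncontrolled system, in which we allow a drift:
\begin{equation}\label{sys}
\begin{cases}
\partial_tu-\dv(A\nabla u)+b\cdot\nabla u+au=0 &\text{in }\Omega\times(0,T),\\
\partial_tu_\Gamma+\mathcal B(t)u_\Gamma+A\nabla u\cdot\nu=0,\quad u_\Gamma=u_{|\Gamma} &\text{on }\Gamma\times(0,T).
\end{cases}
\end{equation}
Coefficients and solutions are real. For some $M\ge1$ we assume the following.
\begin{itemize}
\item[(H1)] The matrix $A(x,t)$ is symmetric and Lipschitz, with $M^{-1}I\le A\le MI$ and $|\nabla A|+|\partial_tA|\le M$. The coefficients $a(x,t)$, $b(x,t)$ are measurable and bounded by $M$.
\item[(H2)] The linear operators $\mathcal B(t):H^1(\Gamma)\to H^{-1}(\Gamma)$ are weakly measurable in $t$, and
\[
\|\mathcal B(t)g\|_{H^{-1}(\Gamma)}\le M\|g\|_{H^1(\Gamma)},\qquad
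\langle\mathcal B(t)g,g\rangle\ge M^{-1}\|g\|^2_{H^1(\Gamma)}-M\|g\|^2_{L^2(\Gamma)}.
\]
\end{itemize}
The basic example is $\mathcal B(t)=-\dv_\Gamma(D(x,t)\nabla_\Gamma\,\cdot\,)$, with $D$ bounded, measurable and uniformly elliptic. We also consider the Robin coupling, in which the second line of \eqref{ctrl} or \eqref{sys} is replaced by
\begin{equation}\label{robin}
A\nabla u\cdot\nu+\sigma_0u_{|\Gamma}=\sigma_1u_\Gamma,\qquad
\partial_tu_\Gamma+\mathcal B(t)u_\Gamma=\sigma_2u_{|\Gamma},
\end{equation}
where the $\sigma_i(x,t)$ are measurable and bounded by $M$.

Observation estimates at one time were obtained for Dirichlet conditions by Phung and Wang \cite{PW10,PW13} and by Bardos and Phung \cite{BaP}, building on the frequency function of Poon \cite{Po} and on \cite{EFV}. Phung \cite{Ph} recast the method as logarithmic convexity combined with a Carleman commutator, and Buffe and Phung \cite{BuP} treated Neumann conditions. These estimates give impulse control and stabilization \cite{PWX}, as well as observability from measurable sets of times \cite{PW13}. For less regular static conditions, Carleman estimates are known for bounded Robin coefficients \cite{FGGP} and, in the elliptic case, for the Zaremba problem with a smooth interface \cite{CR}.

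For dynamic boundary conditions, null controllability was proved by Maniar, Meyries and Schnaubelt \cite{MMS}. Their Carleman estimate was extended to regular variable coefficients in \cite{ACMO}; see also the survey \cite{CM}. The work closest to ours is that of Chorfi, El Guermai, Maniar and Zouhair. They proved the estimate at one time for $A=I$ and $\mathcal B=-\Delta_\Gamma$, first in convex domains \cite{CEMZ1} and then in smooth domains \cite{CEMZ2}.

That method differentiates a frequency function of the whole system, so it needs a regular boundary law. It also implies backward uniqueness, which we show to be false under (H2). Nevertheless, the estimate at one time survives. This is our main result.

\begin{theorem}\label{thm1}
Assume \textup{(H1)} and \textup{(H2)}. There are $K\ge1$ and $\beta\in(0,1)$, depending only on $\Omega$, $\omega$ and $M$, such that every solution of \eqref{sys} satisfies
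\begin{equation}\label{holder}
\|U(T)\|\le \e^{K(T+1/T)}\|u(T)\|_{L^2(\omega)}^{\beta}\|U(0)\|^{1-\beta}.
\end{equation}
Moreover, for $0<h\le\min(1,T)$ and $T-h/K\le t\le T$,
\begin{equation}\label{add}
\|U(t)\|\le \e^{K/h}\|u(T)\|_{L^2(\omega)}+\e^{-1/h}\|U(T-h)\|.
\end{equation}
The same holds for the Robin coupling \eqref{robin} if $\sigma_1\ge M^{-1}$.
\end{theorem}

When the boundary stores no heat, the boundary condition can be dropped altogether.

\begin{theorem}\label{thm2}
Let $A$ satisfy \textup{(H1)}. Suppose that
\begin{equation}\label{bulk}
\begin{gathered}
u\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega)),\\
|\partial_tu-\dv(A\nabla u)|\le M(|u|+|\nabla u|)\quad\text{in }\Omega\times(0,T),
\end{gathered}
\end{equation}
and that, in the sense of distributions on $(0,T)$,
\begin{equation}\label{passive}
\frac{\d}{\d t}\|u\|^2_{L^2(\Omega)}+M^{-1}\|\nabla u\|^2_{L^2(\Omega)}\le M\|u\|^2_{L^2(\Omega)}.
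\end{equation}
Then \eqref{holder} and \eqref{add} hold with $\|u(\cdot)\|_{L^2(\Omega)}$ in place of $\|U(\cdot)\|$.
\end{theorem}

\begin{remark}
After enlarging $M$, inequality \eqref{passive} holds whenever the total boundary flux $\int_\Gamma u\,A\nabla u\cdot\nu\,\d S$ is nonpositive. Theorem~\ref{thm2} thus applies, with the same constants, to energy solutions for mixed Dirichlet--Neumann conditions on a moving partition and for arbitrary nonnegative Robin coefficients. It also applies to differences of solutions for monotone boundary laws, such as Signorini's.
\end{remark}

Theorem~\ref{thm1} has the following consequences for control.

\begin{theorem}\label{thm3}
Assume \textup{(H1)} and \textup{(H2)}, and let $\Psi^0\in\mathbb L^2$.
\begin{itemize}
\item[(i)] There is $C=C(\Omega,\omega,M)$ such that, for each $\varepsilon\in(0,1)$, some impulse $v\in L^2(\omega)$ in \eqref{ctrl} gives
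\[
\|\Psi(T)\|\le\varepsilon\|\Psi^0\|,\qquad
\|v\|_{L^2(\omega)}\le \e^{C(T+1/(T-\tau))}\varepsilon^{-C}\|\Psi^0\|.
\]
\item[(ii)] Let $E\subset(0,T)$ have positive measure, and replace the impulse by a source $\mathbf 1_{\omega\times E}\,v$ in the first equation. Then $\Psi(T)=0$ for some $v$ with $\|v\|_{L^\infty(0,T;L^2(\omega))}\le C(\Omega,\omega,M,T,E)\|\Psi^0\|$.
\end{itemize}
The same holds for the Robin coupling \eqref{robin} if $\sigma_2\ge M^{-1}$.
\end{theorem}

Part (ii) covers the system posed in \cite[Open problem 4.4]{CM}, for all values $\kappa>0$ and $\sigma\in\mathbb R$ of its parameters. That system has $\sigma_0=\sigma_2=1/\kappa$, $\sigma_1=\sigma/\kappa$ and $\mathcal B=-\Delta_\Gamma+\sigma/\kappa$. Since our constants involve no regularity of $\mathcal B$, we also obtain global results for quasilinear surface diffusion (Corollary~\ref{cor}).

The last theorem shows that logarithmic convexity is not available here.

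\begin{theorem}\label{thm4}
Let $A=I$, $a=0$, $b=0$ and $0<\varepsilon<1/2$. Consider the operators $\mathcal B(t)=-\Delta_\Gamma+\mathcal K(t)$, where $\mathcal K(t):H^1(\Gamma)\to H^{-1}(\Gamma)$ is continuous in $t\in[0,T)$, has rank at most one and has norm at most $\varepsilon$. They satisfy \textup{(H2)} with $M=2$. There are $T_0,c_0>0$ and $\beta_0<1$ such that the following holds for $T\le T_0$.
\begin{itemize}
\item[(i)] For one of these operators, \eqref{sys} has a solution with $(T-t)\log\|U(t)\|\to-c_0$ as $t\uparrow T$. In particular $U(T)=0$ and $U(0)\ne0$.
\item[(ii)] If $\beta\in(\beta_0,1)$, no constant $K$ makes \eqref{holder} true for all these operators.
\end{itemize}
\end{theorem}

By \eqref{add}, a solution with $u(T)=0$ in $\omega$ is $O(\e^{-c/(T-t)})$ for some $c>0$. Part (i) shows that the order $1/(T-t)$ in this exponent is optimal.

The idea behind Theorems~\ref{thm1} and~\ref{thm2} is as follows. Suppose that $u(T)$ is smaller than $\e^{-C/s}$ on $\omega$. We show that, around the time $T-s$, the solution is then confined to a boundary layer of width $s$, far thinner than the diffusion length $\sqrt s$. This uses no boundary condition. A solution in such a layer dissipates at the rate $s^{-2}$, and therefore loses a factor $\e^{-c/s}$ in a time of order $s$. The confinement is a quantitative relative of the backward uniqueness theorem of Escauriaza, Seregin and \v Sver\'ak in a half-space \cite{ESS}, which also needs no boundary condition.

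Section~2 collects preliminary facts. The boundary layer estimate is proved in Section~3 and the observation estimates in Section~4. Section~5 treats controllability, and Section~6 contains the counterexample.

\section{Preliminaries}
Unless otherwise stated, $C$ and $c$ are positive constants that depend only on $\Omega$, $\omega$ and $M$. Let
\[
\mathbb H^1=\{(u,u_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):u_{|\Gamma}=u_\Gamma\}.
\]
System \eqref{sys} is associated with the following form on $\mathbb V=\mathbb H^1$, where $Z=(z,z_\Gamma)$:
\[
\mathfrak a(t;U,Z)=\int_\Omega\big(A\nabla u\cdot\nabla z+(b\cdot\nabla u+au)z\big)\d x+\langle\mathcal B(t)u_\Gamma,z_\Gamma\rangle .
\]
For the Robin coupling we take $\mathbb V=H^1(\Omega)\times H^1(\Gamma)$ and add $\int_\Gamma(\sigma_0uz-\sigma_1u_\Gamma z-\sigma_2uz_\Gamma)\,\d S$ to the form. This term is of lower order, by the trace inequality
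\begin{equation}\label{trace}
\|z\|^2_{L^2(\Gamma)}\le C\big(s^{-1}\|z\|^2_{L^2(\Omega)}+s\|\nabla z\|^2_{L^2(\Omega)}\big),\qquad 0<s\le1 .
\end{equation}
By Lions' theorem \cite[Chapter 3]{LM}, each $U(0)\in\mathbb L^2$ determines a unique solution
\[
U\in L^2(0,T;\mathbb V)\cap H^1(0,T;\mathbb V')\subset C([0,T];\mathbb L^2)
\]
of $\langle U',Z\rangle+\mathfrak a(t;U,Z)=0$ for all $Z\in\mathbb V$. Its first component satisfies \eqref{bulk}, and
\begin{equation}\label{energy}
\frac{\d}{\d t}\|U\|^2+c\|U\|^2_{\mathbb V}\le C\|U\|^2 .
\end{equation}
System \eqref{ctrl} is solved in this sense on $(0,\tau)$ and on $(\tau,T)$.

We shall need to extend surface functions into a thin collar.

\begin{lemma}\label{ext}
There is $r_0\in(0,1]$ such that, for each $\lambda\in(0,r_0]$, some linear operator $\mathcal L:L^2(\Gamma)\to L^2(\Omega)$ of norm at most $C\lambda^{1/2}$ has the following properties.
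\begin{itemize}
\item[(i)] If $g\in H^1(\Gamma)$, then $(\mathcal Lg,g)\in\mathbb H^1$ and
\[
\|\mathcal Lg\|^2_{H^1(\Omega)}\le C\big(\lambda^{-1}\|g\|^2_{L^2(\Gamma)}+\lambda\|g\|^2_{H^1(\Gamma)}\big).
\]
\item[(ii)] If $z\in H^1(\Omega)$, then $\|\mathcal L^*z\|_{H^1(\Gamma)}\le C\lambda^{1/2}\|z\|_{H^1(\Omega)}$.
\item[(iii)] $\mathcal L^*\mathcal L$ is the multiplication by a function $m\ge0$ with $\|m\|_{C^1(\Gamma)}\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a smooth vector field $Y$ on $\mathbb R^n$ with $Y\cdot\nu\ge1/2$ on $\Gamma$. For small $r_0$, the map $(x',r)\mapsto x'-rY(x')$ is a $C^2$ diffeomorphism of $\Gamma\times[0,r_0]$ onto a neighborhood of $\Gamma$ in $\overline\Omega$. In these coordinates $\d x=J\,\d S\,\d r$, with $J$ positive and $C^1$. Put $\mathcal Lg=(1-r/\lambda)_+\,g(x')$, extended by zero. Then
\[
\mathcal L^*z=\int_0^\lambda(1-r/\lambda)zJ\,\d r,\qquad m=\int_0^\lambda(1-r/\lambda)^2J\,\d r .
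\]
All the bounds follow by differentiating these formulas and using the Cauchy--Schwarz inequality in $r$.
\end{proof}

\section{A boundary layer estimate by the Carleman commutator approach}
No boundary condition is used in this section. We write $P=\partial_t-\dv(A\nabla\,\cdot\,)$.

\subsection{The weight function}
Let $d(x)=\operatorname{dist}(x,\Gamma)$. Fix $R_0\in(0,1/2]$ such that $\{x\in\overline\Omega:d\le2R_0\}$ is a collar on which $d$ is $C^2$. Fix also a $C^1$ vector field $\n$ on $\overline\Omega$ with $|\n|\le1$ and $\n=\nabla d$ on $\{d\le R_0\}$. Set
\[
\delta=\frac1{8M},\qquad \alpha_0=\frac1{8M^2},\qquad \gamma=1-\alpha_0,\qquad \alpha=\delta A\n\cdot\n .
\]
Then $\alpha$ is Lipschitz, $0\le\alpha\le1/8$, and $\alpha\ge\alpha_0$ on $\{d\le R_0\}$. Fix $L=L(M)\ge4$ with
\begin{equation}\label{L}
L^{\gamma-1}\le 1/32,\qquad L^{-\gamma}\le\alpha_0/2 .
\end{equation}
A small number $R=R(\Omega,M)\le R_0$ will be chosen in Lemma~\ref{carl}. The parameter $s$ always satisfies $0<s\le\min(s_0,T/(2L))$, where $s_0$ is small and is chosen after $R$. We put
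\[
I_s=[T-2Ls,T],\qquad \Upsilon(t)=T-t+\frac sL,\qquad \ell=\frac{24L}{\delta R}\,s,\qquad \bar d=\min(d,R/2).
\]
Thus $s/L\le\Upsilon\le3Ls=\delta R\ell/8$ on $I_s$. We require $\ell\le R/4$, and write $\iint$ for the integral over $\Omega\times I_s$. Define
\[
\rho=R-d-R\ell\,\e^{-d/\ell},\qquad \varphi=\frac\delta2\rho_+^2\in W^{2,\infty}(\Omega),\qquad k=\frac{R\rho_+}{\ell}\,\e^{-d/\ell}.
\]
These are functions of $d$, and a prime on them denotes the derivative in $d$. On $\Gamma$ the function $\varphi$ equals the constant $\varphi_0=\delta R^2(1-\ell)^2/2$. The weight is
\begin{equation}\label{Phi}
\Phi=-\frac\varphi\Upsilon+\frac{\varphi_0}{\gamma s}\Big(\Big(\frac s\Upsilon\Big)^{\gamma}-\alpha_0\Big)
=\frac{\varphi_0-\varphi}{\Upsilon}-\frac{\varphi_0}{s}\,\Theta\Big(\frac\Upsilon s\Big),
\end{equation}
where $\Theta(r)=r^{-1}-1-(r^{-\gamma}-1)/\gamma$. Since $\Theta'(r)=r^{-2}(r^{1-\gamma}-1)$, we have $\Theta(1)=\Theta'(1)=0$ and $\Theta(r)>0$ for $r\ne1$.

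The small factor $\delta$ and the exponent $\gamma<1$ are the counterparts of devices used in \cite{Ph,BuP,CEMZ1}. Here, in addition, the weight is constant on $\Gamma$ at each time, and it is convexified at the scale $\ell$.

On $\{d\le R/2\}$ we have $R/4\le\rho\le R$ and $1/2\le-\rho'\le1$. Hence
\begin{equation}\label{near}
\varphi\ge\frac{\varphi_0}{16},\qquad -\varphi'\ge\frac{\delta R}{8}\ge\frac\Upsilon\ell,\qquad k\ge\frac cs\,\e^{-d/\ell},\qquad |k'|\le\frac{2k}\ell
\qquad\text{on }\{d\le R/2\}.
\end{equation}
On $\{d>R/2\}$, the functions $k$ and $k'$ are bounded uniformly in $s$.

Let $\zeta:I_s\to[0,1]$ be smooth, zero near $T-2Ls$ and equal to one on $[T-Ls,T]$, with $|\zeta'|\le C/s$. Put
\[
W(t)=\zeta(t)\exp\Big(-\frac{\varphi_0}s\,\Theta\Big(\frac{\Upsilon(t)}s\Big)\Big).
\]
For small $s$ we have $W\ge1/2$ where $|\Upsilon-s|\le s^2$. Therefore
\begin{equation}\label{W1}
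W(T-2Ls)=0,\qquad W(T)\le\e^{-c/s},\qquad\int_{T-2s}^{T-s/2}W^2\,\d t\ge cs^2 .
\end{equation}
Moreover, for each $\eta\in(0,1)$ there is $c_\eta>0$ such that
\begin{equation}\label{W2}
|(W^2)'|\le\eta^2s^{-2}W^2+Cs^{-2}\e^{-c_\eta/s}\quad\text{on }I_s .
\end{equation}
Indeed, $2\varphi_0|\Theta'|\le\eta^2$ in a neighborhood of $1$. Outside this neighborhood, and on the support of $\zeta'$, the function $\Theta$ has a positive lower bound.

\subsection{The Carleman estimate}

\begin{lemma}\label{carl}
One can choose $R$ and $s_0$ so that the following holds. Let $z\in L^2(I_s;H^2(\Omega))\cap H^1(I_s;L^2(\Omega))$ vanish near $\Gamma$ and near $t=T-2Ls$, and let $f=\e^\Phi z$. Then
\begin{multline}\label{C}
\iint\Big(s^{-1}|\nabla f|^2+\big(s^{-3}+s^{-4}\e^{-\bar d/\ell}\big)f^2\Big)\\
\le C\iint\e^{2\Phi}|Pz|^2+Cs^{-2}\int_{\{d>R/2\}}f(T)^2\,\d x .
\end{multline}
\end{lemma}

\begin{proof}
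\noindent\textbf{Step 1. Splitting the conjugated operator.} Put
\begin{gather*}
X=A\nabla\varphi,\qquad p=X\cdot\nabla\varphi,\qquad\vartheta=\varphi_0(\Upsilon/s)^{1-\gamma},\\
V=\partial_t\Phi+A\nabla\Phi\cdot\nabla\Phi=\Upsilon^{-2}(p-\varphi+\vartheta),\\
\mu=\gamma-\alpha+\alpha k,\qquad \kappa=2(\mu+\dv X).
\end{gather*}
The functions $X$, $V$ and $\mu$ are Lipschitz, and $c\le\vartheta\le C$. A direct computation gives
\begin{equation}\label{split}
\e^\Phi Pz=\mathcal Sf+\mathcal Af-\frac{\kappa}{2\Upsilon}f,
\end{equation}
where
\[
\mathcal Sf=-\dv(A\nabla f)-Vf,\qquad \mathcal Af=\partial_tf-\frac2\Upsilon X\cdot\nabla f+\frac\mu\Upsilon f .
\]

\smallskip
\noindent\textbf{Step 2. The commutator.} Let $H=A\nabla f\cdot\nabla f-Vf^2$. Integration by parts produces no term on $\Gamma$, and gives
\begin{align*}
2\int_\Omega\mathcal Sf\,\partial_tf&=\frac{\d}{\d t}\int_\Omega H+\int_\Omega\big(\partial_tV\,f^2-\partial_tA\,\nabla f\cdot\nabla f\big),\\
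-4\int_\Omega\mathcal Sf\,X\cdot\nabla f&=\int_\Omega\Big(2H\,\dv X-4\sum_{i,j}(A\nabla f)_i\,\partial_iX_j\,\partial_jf\\
&\qquad\qquad+2(X\cdot\nabla A)\nabla f\cdot\nabla f-2(X\cdot\nabla V)f^2\Big),\\
2\int_\Omega\mathcal Sf\,\mu f&=\int_\Omega\big(2\mu H+2fA\nabla\mu\cdot\nabla f\big).
\end{align*}
These identities hold for smooth $f$, and in general by density. It follows that
\begin{equation}\label{id}
2\iint\mathcal Sf\,\mathcal Af=\int_\Omega H(T)\,\d x+\iint\frac1\Upsilon\Big(Q_1+\frac{Q_0}{\Upsilon^2}f^2+2fA\nabla\mu\cdot\nabla f\Big),
\end{equation}
with
\begin{align*}
Q_1&=\kappa A\nabla f\cdot\nabla f-4\sum_{i,j}(A\nabla f)_i\,\partial_iX_j\,\partial_jf+(2X\cdot\nabla A-\Upsilon\partial_tA)\nabla f\cdot\nabla f,\\
Q_0&=\Upsilon^2(\Upsilon\partial_tV-2X\cdot\nabla V-\kappa V)\\
&=(2-\kappa)(p-\varphi)+2p-2X\cdot\nabla p+\Upsilon\partial_tp+(1+\gamma-\kappa)\vartheta .
\end{align*}

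\smallskip
\noindent\textbf{Step 3. Positivity.} In this step the constants in $O(\cdot)$ depend on neither $R$ nor $s$. Note that $\Upsilon\le R$. On $\{\rho>0\}$, which is contained in $\{d<R\}$, we have $\rho'=-1+O(R)$ and $\rho\rho''=-k$. Thus
\[
\nabla\varphi=\delta\rho\rho'\,\n=O(R),\qquad \nabla^2\varphi=\delta(1-k)\,\n\otimes\n+O(R),\qquad p=2\alpha(\rho')^2\varphi .
\]
Using also $\delta(X\cdot\n)^2=\alpha p$, we obtain
\begin{gather*}
\partial_iX_j=\delta(1-k)\n_i(A\n)_j+O(R),\qquad \kappa=2\gamma+O(R),\\
X\cdot\nabla p=2\alpha(1-k)p+O(R)\varphi,\qquad \Upsilon\partial_tp=O(R)\varphi .
\end{gather*}
Consequently, on $\{\rho>0\}$,
\begin{align*}
Q_1&=(2\gamma+O(R))A\nabla f\cdot\nabla f-4\delta(1-k)(A\n\cdot\nabla f)^2,\\
Q_0&=\big((1-2\alpha)(4\alpha-2\alpha_0)+O(R)\big)\varphi+4\alpha kp+(\alpha_0+O(R))\vartheta .
\end{align*}
Here $2\gamma\ge7/4$ and $(1-2\alpha)(4\alpha-2\alpha_0)\ge3\alpha_0/2$. By the Cauchy--Schwarz inequality, $4\delta(A\n\cdot\nabla f)^2\le4\alpha A\nabla f\cdot\nabla f\le\frac12A\nabla f\cdot\nabla f$.

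On $\{\rho<0\}$ the functions $\varphi$, $X$ and $k$ vanish, and $\kappa=2\gamma-2\alpha\in[3/2,2\gamma]$. We can therefore fix $R$ so small that, almost everywhere,
\begin{equation}\label{pos}
Q_1\ge A\nabla f\cdot\nabla f+4\delta k(A\n\cdot\nabla f)^2,\qquad Q_0\ge4\alpha kp+\frac{\alpha_0}2\vartheta,\qquad|\kappa|\le2 .
\end{equation}

\smallskip
\noindent\textbf{Step 4. The remaining terms.} We have $\nabla\mu=\alpha k'\n+(k-1)\nabla\alpha$. On $\{d\le R/2\}$, \eqref{near} gives $p=\delta^{-1}\alpha(\varphi')^2\ge\delta^{-1}\alpha\Upsilon^2\ell^{-2}$. Hence, on that set,
\begin{align*}
2\alpha|k'f\,A\n\cdot\nabla f|&\le4\delta k(A\n\cdot\nabla f)^2+\frac{\alpha^2k}{\delta\ell^2}f^2\\
&\le4\delta k(A\n\cdot\nabla f)^2+\frac{\alpha kp}{\Upsilon^2}f^2 .
\end{align*}
Since $k\le C/s$, all other contributions to $2fA\nabla\mu\cdot\nabla f$ are bounded in modulus by
\[
C(1+k)|f||\nabla f|\le\tfrac12A\nabla f\cdot\nabla f+Cs^{-1}(1+k)f^2 .
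\]
Now $\alpha p\ge c$ on $\{d\le R/2\}$ and $k\le C$ elsewhere, so $\alpha kp+\vartheta\ge c(1+k)$. By \eqref{pos}, for small $s$ the double integral on the right of \eqref{id} is at least
\[
c\iint\big(s^{-1}|\nabla f|^2+s^{-3}(1+k)f^2\big).
\]
This controls the left side of \eqref{C}, because $1+k\ge cs^{-1}\e^{-\bar d/\ell}$ in $\Omega$.

At $t=T$ we have $p\le\varphi/4$, and $\vartheta\le\varphi_0/32$ by \eqref{L}. Thus $V(T)\le0$ on $\{d\le R/2\}$, by \eqref{near}, while $V(T)\le Cs^{-2}$ everywhere. So
\[
\int_\Omega H(T)\,\d x\ge-Cs^{-2}\int_{\{d>R/2\}}f(T)^2\,\d x.
\]
Finally, by \eqref{split},
\[
2\iint\mathcal Sf\,\mathcal Af\le\iint|\mathcal Sf+\mathcal Af|^2\le2\iint\e^{2\Phi}|Pz|^2+Cs^{-2}\iint f^2 .
\]
The last term is absorbed when $s$ is small.
\end{proof}

\subsection{Confinement to a boundary layer}
In this subsection $u$ satisfies \eqref{bulk}. We set $\mathcal E_s=\|u\|_{L^2(I_s;H^1(\Omega))}$, which is nondecreasing in $s$.

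\begin{lemma}\label{layer}
For small $s$,
\begin{multline}\label{lay}
\iint W^2\e^{\bar d/\ell}u^2\le C\iint\mathbf 1_{\{d<2\ell\}}W^2\big(u^2+s^2|\nabla u|^2\big)\\
+\e^{C/s}\|u(T)\|^2_{L^2(\{d>R/2\})}+C\e^{-c/s}\mathcal E_s^2 .
\end{multline}
\end{lemma}

\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. By interior parabolic regularity, Lemma~\ref{carl} applies to $z=\zeta\chi(d/\ell)u$. We have
\[
|Pz|\le M(|z|+|\nabla z|)+C\zeta\mathbf 1_{\{d<2\ell\}}\big(s^{-2}|u|+s^{-1}|\nabla u|\big)+|\zeta'u| .
\]
The first term is absorbed in \eqref{C} for small $s$, since $\e^\Phi|\nabla z|\le|\nabla f|+Cs^{-1}|f|$. By \eqref{L}, \eqref{Phi} and \eqref{near},
\[
\zeta\e^\Phi\ge W\e^{\bar d/\ell}\ \text{ in }\Omega,\qquad
\zeta\e^\Phi\le CW\ \text{ on }\{d<2\ell\},\qquad
\Phi\le-c/s\ \text{ where }\zeta'\ne0 .
\]
Also $\Phi\le C/s$ everywhere. Multiplying \eqref{C} by $s^4$ gives \eqref{lay} with the integral on the left restricted to $\{d\ge2\ell\}$. The rest of that integral is bounded by the first term on the right.
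\end{proof}

Next we move the observation to $\omega$. The following interior estimate is a form of the known propagation of smallness at a fixed time; compare \cite{EFV}. We include a proof in order to have the dependence on $s$.

\begin{lemma}\label{int}
Let $\Omega'\Subset\Omega$ and $N\ge1$. There is $C'=C'(\Omega,\Omega',\omega,M,N)$ such that, for $0<s\le\min(1,T/(2L))$,
\begin{equation}\label{prop}
\|u(T)\|_{L^2(\Omega')}\le\e^{C'/s}\|u(T)\|_{L^2(\omega)}+\e^{-N/s}\mathcal E_s .
\end{equation}
\end{lemma}

\begin{proof}
Write $\omega\to\Omega'$ if the assertion holds for every $N$. This relation is transitive, and it is stable under finite unions on the right. To establish it, it suffices to prove \eqref{prop} for small $s$ with $C\e^{-c/s}$ in place of $\e^{-N/s}$, since one can then replace $s$ by a small fixed multiple of $s$.

Apply Lemma~\ref{layer} in a ball $B(x_0,r)\subset\Omega$ instead of $\Omega$. In this paragraph $d$, $R$ and $\ell$ refer to the ball, and the constants depend on $r$ but not on $x_0$. We restrict the left side of \eqref{lay} to $\{d>R/8\}$, where $\e^{\bar d/\ell}\ge\e^{c/s}$. By \eqref{W1}, there is $t_*\in[T-2s,T]$ with
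\begin{equation}\label{tstar}
\|u(t_*)\|^2_{L^2(\{d>R/8\})}\le\e^{C/s}\|u(T)\|^2_{L^2(\{d>R/2\})}+C\e^{-c/s}\mathcal E_s^2 .
\end{equation}
Let $\xi_0$ be a Lipschitz cutoff, zero for $d\le R/8$ and one for $d\ge R/6$. For $\theta>0$ put $\xi=\xi_0\exp(-\theta(R/4-d)_+/s)$. Then $|\nabla\xi|\le\theta s^{-1}\xi+C\e^{-\theta R/(12s)}$. Testing the equation with $\xi^2u$ gives
\begin{align*}
\frac{\d}{\d t}\int\xi^2u^2&\le C\int(\xi^2+|\nabla\xi|^2)u^2\\
&\le C(1+\theta^2s^{-2})\int\xi^2u^2+C\e^{-\theta R/(6s)}\int u^2 .
\end{align*}
By Gronwall's lemma on $[t_*,T]$,
\[
\|u(T)\|^2_{L^2(\{d>R/4\})}\le C\e^{C\theta^2/s}\big(\|u(t_*)\|^2_{L^2(\{d>R/8\})}+\e^{-\theta R/(6s)}\mathcal E_s^2\big).
\]
Insert \eqref{tstar} and fix $\theta$ small. This proves
\[
B(x_0,r-R/2)\to B(x_0,r-R/4).
\]
In particular, $B(x_0,r-R/2)\to B(x_1,r-R/2)$ whenever $|x_1-x_0|\le R/4$.

Choose a compact connected set $G\subset\Omega$ that contains $\Omega'$ and a point $x_\omega\in\omega$. Choose $r<\operatorname{dist}(G,\Gamma)$ with $B(x_\omega,r)\subset\omega$. Each point of $G$ is reached from $x_\omega$ by finitely many steps of length at most $R/4$ within $G$. Finitely many of the resulting balls cover $G$, so $\omega\to\Omega'$.
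\end{proof}

For a function $F$ of $t$ with values in a normed space $\mathbb X$, write
\[
[F]_{\mathbb X}^2=\int_{I_s}W^2\|F(t)\|_{\mathbb X}^2\,\d t .
\]
We omit the index when $\mathbb X$ is the natural $L^2$ space or $\mathbb R$. The only result of this section needed below is the following Poincar\'e inequality with the small constant $Cs$.

\begin{proposition}\label{key}
If $u$ satisfies \eqref{bulk} and $s$ is small, then
\[
[u]\le Cs[\nabla u]+\e^{C/s}\|u(T)\|_{L^2(\omega)}+C\e^{-c/s}\mathcal E_s .
\]
\end{proposition}

\begin{proof}
Let $j\ge1$ and $(j+2)\ell\le R/2$. Integration along normal segments of length $j\ell$ gives
\begin{align*}
\int_{\{d<2\ell\}}u^2&\le C\int_{\{j\ell<d<(j+2)\ell\}}u^2+Cj\ell^2\int_\Omega|\nabla u|^2\\
&\le C\e^{-j}\int_\Omega\e^{\bar d/\ell}u^2+Cj\ell^2\int_\Omega|\nabla u|^2,
\end{align*}
with $C$ independent of $j$. Insert this in \eqref{lay}, and fix $j$ large enough to absorb the first term. Then apply Lemma~\ref{int} with $\Omega'=\{d>R/2\}$ and $N$ large.
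\end{proof}

\section{Proof of the observation estimates}
We prove Theorems~\ref{thm1} and~\ref{thm2} together. For Theorem~\ref{thm2} we read $U=u$, $\|\cdot\|=\|\cdot\|_{L^2(\Omega)}$ and $\mathbb V=H^1(\Omega)$. Then \eqref{energy} holds in every case.

\smallskip
\noindent\textbf{Step 1. Weighted energy estimates.}
Let $\eta\in(0,1)$ be a small constant, to be fixed below, and let $\lambda=s/\eta$. We take $s$ so small that $\lambda\le r_0$ and $2Ls\le1$. Constants $C$ do not depend on $\eta$. We denote by $\mathcal R$ any quantity bounded by
\[
\e^{C_\eta/s}\|u(T)\|_{L^2(\omega)}+C_\eta\e^{-c_\eta/s}\|U(T-2Ls)\|
\]
for some $C_\eta,c_\eta>0$ that depend only on $\Omega$, $\omega$, $M$ and $\eta$. Powers of $s$ and $\eta$ can be absorbed in $\mathcal R$. Our aim is to prove
\begin{equation}\label{aim}
[U]\le\mathcal R .
\end{equation}

By \eqref{energy}, both $\mathcal E_s$ and $\sup_{I_s}\|U\|$ are at most $C\|U(T-2Ls)\|$. Put $\mathcal N=[u]_{H^1(\Omega)}$. Proposition~\ref{key} and \eqref{trace} give
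\begin{equation}\label{P}
[u]^2\le Cs^2\mathcal N^2+\mathcal R^2,\qquad [u_{|\Gamma}]^2\le Cs\mathcal N^2+\mathcal R^2 .
\end{equation}
If $G$ is continuous and $|G(t)|\le C\|U(t)\|^2$, then \eqref{W1}, \eqref{W2} and integration by parts give
\begin{equation}\label{ibp}
\Big|\int_{I_s}W^2G'\,\d t\Big|\le\lambda^{-2}\int_{I_s}W^2|G|\,\d t+\mathcal R^2 .
\end{equation}
When $G'$ is only a distribution, the left side is defined by this integration by parts. Applying \eqref{ibp} to \eqref{energy}, we get
\begin{equation}\label{E}
[U]_{\mathbb V}^2\le C\lambda^{-2}[U]^2+\mathcal R^2 .
\end{equation}

In the setting of Theorem~\ref{thm2}, \eqref{P} and \eqref{E} already give $[u]^2\le C\eta^2[u]^2+\mathcal R^2$. This is \eqref{aim} when $\eta$ is small.

In the two dynamic cases, let $\mathcal L$ be given by Lemma~\ref{ext}, and set
\[
q(t)=\big(\lambda^{-1}\|U(t)\|^2+\lambda\|U(t)\|^2_{\mathbb V}\big)^{1/2}.
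\]
By \eqref{E},
\begin{equation}\label{q}
[q]^2\le C\lambda^{-1}[U]^2+\mathcal R^2 .
\end{equation}

\smallskip
\noindent\textbf{Step 2. The coupling $u_\Gamma=u_{|\Gamma}$.}
Here \eqref{P} only gives
\begin{equation}\label{UN}
[U]^2\le Cs\mathcal N^2+\mathcal R^2 .
\end{equation}
We therefore need to improve the bulk part of \eqref{E} by a factor $\lambda$. To do so, we project the surface mass out of the energy.

Define $\mathcal J:L^2(\Gamma)\to\mathbb L^2$ by $\mathcal Jg=(\mathcal Lg,g)$. Then $\mathcal J^*U=\mathcal L^*u+u_\Gamma$ and $\mathcal J^*\mathcal J=1+m$. Hence
\[
\Pi=I-\mathcal J(1+m)^{-1}\mathcal J^*
\]
is the orthogonal projection of $\mathbb L^2$ onto $\ker\mathcal J^*$. By Lemma~\ref{ext} it maps $\mathbb H^1$ boundedly into itself. So $\Pi U$ is an admissible test function, and
\[
\frac{\d}{\d t}\|\Pi U\|^2=-2\mathfrak a(t;U,\Pi U).
\]
Write $\Pi U=(z,z_\Gamma)$. Then $z=u-\mathcal Lg$, where $g=(1+m)^{-1}\mathcal J^*U$. Lemma~\ref{ext} gives $\|g\|_{L^2(\Gamma)}\le C\|U\|$ and $\|g\|_{H^1(\Gamma)}\le C\|U\|_{\mathbb V}$, and hence $\|\mathcal Lg\|_{H^1(\Omega)}\le Cq$.

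Since $\Pi U\in\ker\mathcal J^*$, we also have $z_\Gamma=-\mathcal L^*z$. By (H2) and Lemma~\ref{ext}(ii),
\[
|\langle\mathcal B(t)u_\Gamma,z_\Gamma\rangle|\le C\lambda^{1/2}\|u_\Gamma\|_{H^1(\Gamma)}\|z\|_{H^1(\Omega)}\le Cq\big(\|u\|_{H^1(\Omega)}+q\big).
\]
The bulk part of $\mathfrak a(t;U,\Pi U)$ is at least $c\|u\|^2_{H^1(\Omega)}-C\|u\|^2_{L^2(\Omega)}-Cq\|u\|_{H^1(\Omega)}$. As $\|u\|_{L^2(\Omega)}\le q$, we conclude that
\[
\frac{\d}{\d t}\|\Pi U\|^2+c\|u\|^2_{H^1(\Omega)}\le Cq^2 .
\]
Furthermore $\Pi\mathcal J=0$, so
\[
\|\Pi U\|\le\|U-\mathcal Ju_\Gamma\|\le\|u\|_{L^2(\Omega)}+C\lambda^{1/2}\|U\|.
\]
Using \eqref{ibp}, and then \eqref{q} and \eqref{P}, we find
\begin{align*}
\mathcal N^2&\le C[q]^2+C\lambda^{-2}\big([u]^2+\lambda[U]^2\big)+\mathcal R^2\\
&\le C\lambda^{-1}[U]^2+C\eta^2\mathcal N^2+\mathcal R^2 .
\end{align*}
For small $\eta$ this gives $\mathcal N^2\le C\lambda^{-1}[U]^2+\mathcal R^2$. Now \eqref{UN} becomes $[U]^2\le C\eta[U]^2+\mathcal R^2$, and \eqref{aim} follows.

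\smallskip
\noindent\textbf{Step 3. The Robin coupling.}
Testing with $(u,0)$ and using \eqref{trace}, we get
\[
\frac{\d}{\d t}\|u\|^2_{L^2(\Omega)}+c\|u\|^2_{H^1(\Omega)}\le C\|u\|^2_{L^2(\Omega)}+C\|U\|\,\|u_{|\Gamma}\|_{L^2(\Gamma)} .
\]
By \eqref{ibp} and \eqref{P}, $\mathcal N^2\le C\eta^2\mathcal N^2+C[U](s^{1/2}\mathcal N+\mathcal R)+\mathcal R^2$. For small $\eta$, Young's inequality and \eqref{P} then yield
\begin{equation}\label{RN}
\mathcal N^2\le Cs[U]^2+\mathcal R^2,\qquad [u]^2\le Cs^3[U]^2+\mathcal R^2 .
\end{equation}
Let $G=\int_\Omega u\,\mathcal Lu_\Gamma\,\d x$. Then $G'=-\mathfrak a(t;U,(\mathcal Lu_\Gamma,\mathcal L^*u))$. Since $\sigma_1\ge M^{-1}$, Lemma~\ref{ext} gives
\[
G'\ge M^{-1}\|u_\Gamma\|^2_{L^2(\Gamma)}-Cq\|u\|_{H^1(\Omega)},\qquad
|G|\le C\lambda^{1/2}\|u\|_{L^2(\Omega)}\|u_\Gamma\|_{L^2(\Gamma)} .
\]
By \eqref{ibp} and Young's inequality,
\[
[u_\Gamma]^2\le C\eta^{1/2}\lambda[q]^2+C\eta^{-1/2}\lambda^{-1}\mathcal N^2+C\lambda^{-3}[u]^2+\mathcal R^2 .
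\]
Add $[u]^2$ and use \eqref{q} and \eqref{RN}. We obtain $[U]^2\le C\eta^{1/2}[U]^2+\mathcal R^2$, so \eqref{aim} holds in this case too.

\smallskip
\noindent\textbf{Step 4. Removing the weight.}
The constant $\eta$ is now fixed. For $T-s/2\le t\le T$, \eqref{energy} and \eqref{W1} give $\|U(t)\|\le Cs^{-1}[U]$. By \eqref{aim},
\[
\|U(t)\|\le\e^{C/s}\|u(T)\|_{L^2(\omega)}+C\e^{-c/s}\|U(T-2Ls)\| .
\]
Given $h\le h_0:=\min(1,T)$, take $s=\theta h$ with a small constant $\theta$. Since $\|U(T-2Ls)\|\le C\|U(T-h)\|$, this proves \eqref{add}.

Let $\mathcal M=\e^{CT}\|U(0)\|$ bound $\|U\|$ on $[0,T]$, and let $\mathcal O=\|u(T)\|_{L^2(\omega)}$. For every $h>0$,
\[
\|U(T)\|\le\e^{K/h}\mathcal O+\e^{1/h_0}\e^{-1/h}\mathcal M .
\]
This follows from \eqref{add} if $h\le h_0$, and is trivial otherwise. If $0<\mathcal O<\mathcal M$, choose $h$ by $\e^{(K+1)/h}=\mathcal M/\mathcal O$. Then
\[
\|U(T)\|\le2\e^{1/h_0}\mathcal O^\beta\mathcal M^{1-\beta},\qquad\beta=\frac1{K+1}.
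\]
The cases $\mathcal O=0$ and $\mathcal O=\mathcal M$ follow by letting $h\to0$ and $h\to\infty$. After enlarging $K$, which preserves \eqref{add}, this is \eqref{holder}.\qed

\section{Null approximate impulse controllability}
We now follow the duality argument of \cite{PWX,CEMZ1} and the telescoping argument of \cite{PW13}. The adjoint system, with time reversed, is \eqref{sys} with $b=0$ and with coefficients $A(T-t)$, $a(T-t)$ and $\mathcal B(T-t)^*$. For the Robin coupling, $\sigma_1$ and $\sigma_2$ are also exchanged. Theorem~\ref{thm1} therefore applies to its solutions $U$.

\begin{proof}[Proof of Theorem~\ref{thm3}]
(i) Let $\Psi_v$ be the solution of \eqref{ctrl} with impulse $v$. Then
\[
\langle\Psi_v(T),U(0)\rangle=\langle\Psi^0,U(T)\rangle+\int_\omega v\,u(T-\tau)\,\d x .
\]
By \eqref{energy}, \eqref{holder} at the time $T-\tau$, and Young's inequality,
\[
\|U(T)\|\le\mathcal C\|u(T-\tau)\|_{L^2(\omega)}+\varepsilon\|U(0)\|,\qquad
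\mathcal C=\e^{C(T+1/(T-\tau))}\varepsilon^{-(1-\beta)/\beta}.
\]
The set $\{\Psi_v(T):\|v\|_{L^2(\omega)}\le\mathcal C\|\Psi^0\|\}$ is convex and weakly compact. Let $\Xi$ be its element of least norm, and take $U(0)=\Xi$. Then
\[
\|\Xi\|^2=\min_v\langle\Psi_v(T),\Xi\rangle\le\|\Psi^0\|\big(\|U(T)\|-\mathcal C\|u(T-\tau)\|_{L^2(\omega)}\big)\le\varepsilon\|\Psi^0\|\,\|\Xi\| ,
\]
which proves (i).

(ii) Let $t_*\in(0,T)$ be a density point of $E'=T-E$. Put
\[
\theta=\frac{3K}{3K+1},\qquad t_j=t_*+r\theta^j,\qquad h_j=t_j-t_{j+1}\qquad(j\ge0).
\]
If $r>0$ is small, then $t_0<T$, and each set $E_j=E'\cap(t_j-h_j/2,t_j)$ has measure at least $h_j/4$. Apply \eqref{add} with final time $t\in E_j$ and $h=h_j/2$, use \eqref{energy}, and average over $E_j$. For small $r$ we obtain
\[
\|U(t_j)\|\le\e^{3K/h_j}\int_{E_j}\|u(t)\|_{L^2(\omega)}\,\d t+\e^{-1/h_j}\|U(t_{j+1})\| .
\]
Since $(3K+1)/h_j=3K/h_{j+1}$, this reads
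\[
\e^{-3K/h_j}\|U(t_j)\|-\e^{-3K/h_{j+1}}\|U(t_{j+1})\|\le\int_{E_j}\|u(t)\|_{L^2(\omega)}\,\d t .
\]
Summing over $j$ gives $\|U(T)\|\le\mathcal C\int_E\|u(T-t)\|_{L^2(\omega)}\,\d t$, with $\mathcal C=\mathcal C(\Omega,\omega,M,T,E)$. Now repeat the argument of (i), with $\varepsilon=0$ and with the ball of radius $\mathcal C\|\Psi^0\|$ in $L^\infty(0,T;L^2(\omega))$.
\end{proof}

\begin{corollary}\label{cor}
Assume \textup{(H1)}. Let $D:\Gamma\times(0,T)\times\mathbb R\to[M^{-1},M]$ be measurable, and continuous in its last variable. In \eqref{ctrl}, replace $\mathcal B(t)\psi_\Gamma$ by $-\dv_\Gamma(D(x,t,\psi_\Gamma)\nabla_\Gamma\psi_\Gamma)$. Then, for every $\Psi^0\in\mathbb L^2$, each of the conclusions \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm3} holds for some control and some associated weak solution.
\end{corollary}

\begin{proof}
For $\xi\in L^2(\Gamma\times(0,T))$, consider the linear system with coefficient $D(x,t,\xi)$. Let $\mathcal F(\xi)$ be the set of the surface components of all its controlled solutions that satisfy the conclusion in question. This set is convex, and it is nonempty by Theorem~\ref{thm3}, whose constants do not depend on $\xi$. By the energy estimate and the Aubin--Lions lemma, applied on each side of $\tau$ in case (i), all the sets $\mathcal F(\xi)$ lie in one compact set.

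If $\xi_j\to\xi$, then along a subsequence $D(\cdot,\xi_j)\to D(\cdot,\xi)$ boundedly and almost everywhere. The corresponding controls, solutions and final states converge weakly along a further subsequence. Hence $\mathcal F$ has a closed graph, and the Kakutani--Fan--Glicksberg theorem gives a fixed point.
\end{proof}

\section{Failure of logarithmic convexity}
For parabolic equations with rough coefficients, the failure of backward uniqueness goes back to Miller \cite{Mi}. Here the solution must also solve the exact heat equation in the bulk. We take the Appell transform of a plane wave; the Appell transform is used similarly in Escauriaza's example for cones, described in \cite{LS}.

\begin{proof}[Proof of Theorem~\ref{thm4}]
\noindent\textbf{Step 1. The solution.}
Choose the origin so that $|x|$ attains its maximum $\varrho$ on $\overline\Omega$ at a single point $x_*\in\Gamma$. To do this, take a point $x_*$ farthest from some point $o$, and use $2o-x_*$ as the origin. Then $\nu(x_*)=x_*/\varrho$, and we may assume $e_1\perp x_*$. For $y>\varrho$ and $s>0$, put
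\[
\phi(x)=\frac{|x|^2-y^2}{4}+\frac i2\,yx_1,\qquad Z(x,s)=s^{-n/2}\e^{\phi(x)/s}.
\]
With the bilinear dot product, $\nabla\phi\cdot\nabla\phi=\phi$ and $\Delta\phi=n/2$. Hence $-\partial_sZ=\Delta Z$. On $\Gamma$ we set $g=\operatorname{Re}Z$ and
\[
F=\operatorname{Re}\big(-\partial_sZ-\Delta_\Gamma Z+\partial_\nu Z\big)=s^{-2}\operatorname{Re}\big((\partial_\nu\phi)^2Z\big)+O(s^{-1}|Z|).
\]
Here and below, $y$ is fixed and $s\to0$.

\smallskip
\noindent\textbf{Step 2. The boundary residual is small.}
Let $m_s=\|Z(\cdot,s)\|_{L^2(\Gamma)}$. The probability measures $m_s^{-2}|Z|^2\d S$ have exponentially small mass outside any neighborhood of $x_*$. In particular $|Z|/m_s$ tends to zero weakly in $L^2(\Gamma)$, and hence strongly in $H^{-1}(\Gamma)$. Therefore, uniformly in $w\in H^1(\Gamma)$,
\begin{equation}\label{weak}
\int_\Gamma|Z||w|\,\d S\le o(m_s)\|w\|_{H^1(\Gamma)} .
\end{equation}
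At $x_*$ we have $\partial_\nu\phi=\varrho/2$ and $\nabla_\Gamma\phi=iye_1/2$. Let $\chi$ be a cutoff with small support, equal to one near $x_*$, and let $Y=\chi\,\overline{\nabla_\Gamma\phi}/|\nabla_\Gamma\phi|^2$. This tangent field is $C^1$, and
\[
Z=sY\cdot\nabla_\Gamma Z+(1-\chi)Z,\qquad|Y(x_*)|=2/y .
\]
One integration by parts gives $\int_\Gamma Z^2\,\d S=O(s)m_s^2$. So the real and imaginary parts of $Z$ both have norm $(2^{-1/2}+o(1))m_s$ in $L^2(\Gamma)$. Since $s\nabla_\Gamma g=\operatorname{Re}(Z\nabla_\Gamma\phi)$, it follows that
\[
\|g\|_{H^1(\Gamma)}=\Big(\frac{y}{2\sqrt2}+o(1)\Big)\frac{m_s}s .
\]
Perform the same integration by parts in $\int_\Gamma Fw\,\d S$. The leading term is
\[
-s^{-1}\operatorname{Re}\int_\Gamma(\partial_\nu\phi)^2Z\,Y\cdot\nabla_\Gamma w\,\d S .
\]
The other terms are exponentially small relative to $m_s$, or are controlled by \eqref{weak}. Thus
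\[
\|F\|_{H^{-1}(\Gamma)}\le\Big(\frac{\varrho^2}{2y}+o(1)\Big)\frac{m_s}s .
\]
Fix $y$ with $\sqrt2\varrho^2/y^2<\varepsilon$. Then there is $T_0>0$ such that $g\ne0$ and $\|F\|_{H^{-1}(\Gamma)}\le\varepsilon\|g\|_{H^1(\Gamma)}$ for $0<s\le2T_0$.

\smallskip
\noindent\textbf{Step 3. Conclusion.}
Let $T\le T_0$, $0\le h\le T_0$ and $s=T-t+h$. Define
\[
\mathcal K(t)w=-\frac{\langle w,g\rangle_{H^1(\Gamma)}}{\|g\|^2_{H^1(\Gamma)}}\,F,\qquad U=(\operatorname{Re}Z,g).
\]
Then $\mathcal K(t)$ has the stated properties and $\mathcal K(t)g=-F$, so $U$ solves \eqref{sys}. By Step 2,
\[
s\log\|U\|\to-c_0\quad\text{as }s\to0,\qquad c_0=(y^2-\varrho^2)/4 .
\]
The choice $h=0$ proves (i).

For (ii), let $h\to0$ and put $\varrho_\omega=\sup_\omega|x|<\varrho$. Then $\|U(0)\|$ stays bounded, while
\[
h\log\|U(T)\|\to-\frac{y^2-\varrho^2}4,\qquad
\limsup_{h\to0}h\log\|u(T)\|_{L^2(\omega)}\le-\frac{y^2-\varrho_\omega^2}4 .
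\]
So \eqref{holder} with a fixed $K$ forces $\beta\le\beta_0:=(y^2-\varrho^2)/(y^2-\varrho_\omega^2)<1$.
\end{proof}

\begin{remark}
For autonomous self-adjoint systems one has $\|U(T-h)\|\le\|U(0)\|^{h/T}\|U(T)\|^{1-h/T}$. Applying \eqref{holder} on $(T-h,T)$ then gives exponents arbitrarily close to $1$; compare \cite{PWX}. Theorem~\ref{thm4}(ii) shows that this improvement cannot hold uniformly under (H2).
\end{remark}

\section{Conclusions and Remarks}
In a bounded $C^2$ domain with Lipschitz conductivity, the observation estimate at one time rests on two separate facts. The first is Proposition~\ref{key}, a property of the bulk equation alone. The second is dissipation, which is the only place where the boundary law enters. This is why the estimate persists for boundary laws that destroy backward uniqueness.

Two questions remain. The operator in Theorem~\ref{thm4} is nonlocal, and we have not decided whether extinction in finite time can occur for a local operator $-\dv_\Gamma(D(x,t)\nabla_\Gamma\,\cdot\,)$. Also, our weight uses two derivatives of the distance to $\Gamma$, and it would be interesting to find the least boundary regularity under which Proposition~\ref{key} holds.

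\end{document}
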